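# No black-box method converges on all smooth convex programs and variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every solution of a monotone variational inequality with smooth convex constraints is the limit of a sequence satisfying the approximate gradient projection (AGP) condition, with no constraint qualification. We show that no iterative method can be relied on to generate such a sequence.

In every dimension $n\ge3$, and for every method that accesses the constraint through its values and derivatives, there is a problem on which the iterates do not converge to a solution. The problem has a linear objective, one $C^\infty$ convex constraint and a nonempty compact feasible set. The method may have unlimited computing power. It may be randomized, in which case it fails with probability at least $1/4$. We characterize the continuous monotone operators for which this happens, and show that it never happens for $n\le2$.

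For $n\ge 3$, weaker guarantees fail too. If the feasible set may be unbounded, no method always approaches the optimal value. For one explicit maximal monotone operator, no method always has cluster points all of which are solutions, even when the feasible set is compact and the solution is unique.

In contrast, a regularized penalty method converges on every solvable maximal monotone problem once a modulus for an error bound is known. For $n\ge3$ and classes of constraints defined by moduli that are at least logarithmic, this knowledge is also necessary.

**Keywords:** variational inequalities, sequential optimality conditions, constraint qualifications, convergence of iterates, error bounds, resisting oracles.

## 1 Introduction

When a convex program has a Karush-Kuhn-Tucker point, the proximal method of multipliers converges to a solution [19]. When multipliers do not exist, convergence theorems take a weaker form. They typically say that feasible cluster points, if there are any, satisfy a sequential optimality condition [1]. It is natural to ask whether this weakness belongs to the algorithms in use or to the problem.

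Martínez and Svaiter [15] introduced one such condition, AGP. Gárciga Otero and Svaiter [9] extended it to variational inequalities. They wanted a condition that certifies limit points, that is tied to algorithms, and along which one can converge to a solution. For convex constraints they proved, without constraint qualifications, that every solution is the limit of an AGP sequence. They also proved the converse, with a boundedness hypothesis when the operator is set valued. Their sequence, however, is built by regularizing around the solution itself. This leaves open whether it can be produced by someone who does not know the solution.

The known positive results stop short of this. For minimization over the minimizers of another convex function, Cabot [5] and Solodov [20] show that the distance to the solution set tends to zero, under hypotheses that include boundedness of that set. Attouch, Czarnecki and Peypouquet [3] obtain convergence, in general ergodic, when the operator plus the normal cone is maximal monotone and the penalty parameters are matched to the geometry of the constraint. Complexity results such as [6, 22] control the gap and the infeasibility, not the iterates.

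The known negative results concern particular algorithms [2, 4] or a finite horizon. The closest we know is due to Zhang, Chen, Xu and Zhang [21]. They show that zero-respecting first-order methods cannot approximate the optimal value of a simple bilevel problem within a prescribed number of steps. Their instance depends on that number, so convergence on each fixed problem is not excluded.

The purpose of this paper is to determine what an arbitrary method can guarantee. For a problem with solution set $S\neq\emptyset$ and iterates $x^k$, consider three guarantees:

- **(G1)** The sequence $x^k$ converges to a point of $S$.
- **(G2)** The distance from $x^k$ to $S$ tends to zero.
- **(G3)** The sequence $x^k$ has a cluster point, and all its cluster points are in $S$.

The table shows whether some method gives each guarantee on all solvable problems of a class. It assumes $n\ge3$ and convex, continuously differentiable constraints. Every "no" holds already with one $C^\infty$ constraint.

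| Class of problems | (G1) | (G2) | (G3) |
|---|---|---|---|
| continuous monotone operator, compact feasible set | no | yes | yes |
| continuous monotone operator, any feasible set | no | no | yes |
| maximal monotone operator, compact feasible set, unique solution | no | no | no |
| maximal monotone operator, error bound with known modulus | yes | yes | yes |

Thus, for continuous operators, the customary statement about cluster points cannot be upgraded to convergence. For set valued operators even that statement is out of reach, whatever condition is used in place of AGP.

The basic tool is a resisting oracle in the sense of Nemirovski and Yudin [17]. It waits until the method commits to an answer and then changes the answer, as in Gold's argument on identification in the limit [10]. Asking whether one limit suffices is the viewpoint of Hansen's solvability complexity index [11]. The work here is to carry this out with a single smooth convex function, in fixed dimension, against exact information, and with control of the error bound.

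The paper is organized as follows. Section 2 recalls AGP and defines methods and error bounds. Section 3 constructs the resisting constraint. Section 4 treats continuous operators. Section 5 treats maximal monotone operators and identifies the error bounds under which convergence can be guaranteed.

## 2 Iterative methods and error bounds

Let $g_1,\dots,g_p:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable, and suppose that
$$\Omega:=\{x\in\mathbb R^n\mid g_i(x)\le0,\ i=1,\dots,p\}$$
is nonempty. For a maximal monotone operator $T$, let $S(T,\Omega)$ be the set of $x\in\Omega$ for which some $v\in T(x)$ satisfies $\langle v,y-x\rangle\ge0$ for all $y\in\Omega$. We write $F$ instead of $T$ for a continuous monotone map on $\mathbb R^n$. Convex programming is the case $F=\nabla f$.

Put
$$\nu(x):=\Big(\sum_i g_i(x)_+^2\Big)^{1/2},\qquad q(x):=\sum_i g_i(x)_+\nabla g_i(x).$$
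The function $\nu$ is convex, the map $q=\nabla(\nu^2/2)$ is continuous and monotone, and
$$\langle q(x),x-y\rangle\ge\nu(x)^2\qquad\text{for all }x\in\mathbb R^n,\ y\in\Omega.\tag{1}$$

Let $\Pi_C$ denote the projection onto $C$. The AGP residual is $\rho(x,v):=\Pi_{\Omega(x)}(x-v)-x$, where
$$\Omega(x):=\{z\mid \min\{g_i(x),0\}+\langle\nabla g_i(x),z-x\rangle\le0,\ i=1,\dots,p\}.$$

**Theorem 2.1** ([9]). *Let $x^*\in\Omega$.*

1. *If $x^*\in S(T,\Omega)$, there are $x^k\to x^*$, $v^k\in T(x^k)$ and positive integers $\mu_k$ with $v^k+\mu_kq(x^k)\to0$. Consequently $\rho(x^k,v^k)\to0$.*
2. *If $x^k\to x^*$, the vectors $v^k\in T(x^k)$ are bounded, and $\rho(x^k,v^k)\to0$, then $x^*\in S(T,\Omega)$.*

*Proof.* See [9, Theorem 4.2 and its proof, and Theorem 4.4]. $\square$

The operator is always known completely, and only the constraints must be explored. For the negative results we take one $C^\infty$ constraint $g$ and allow a very wide class of methods.

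**Definition 2.2.** At step $k=1,2,\dots$, a *method* does the following.

1. It chooses a query $(z^k,\delta_k)\in\mathbb R^n\times(0,\infty)$.
2. It receives the value and all derivatives of $g$ at $z^k$, together with the whole function $\max\{g,\delta_k\}$.
3. It announces an iterate $x^k\in\mathbb R^n$.

Its choices are arbitrary functions of the answers received and of a random seed. We only require that $z^k,\delta_k,x^k$ be random variables for each fixed $g$.

An algorithm that makes finitely many queries per iteration fits this definition by repeating its last iterate. The function $\max\{g,\delta\}$ determines the relaxed set $\{g\le\delta\}$. It also determines every solution of a penalty, multiplier or proximal subproblem at which $g>\delta$.

For the positive results we use only *first-order methods*. These are deterministic and receive only $g_i(z^k)$ and $\nabla g_i(z^k)$, $i=1,\dots,p$.

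A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, with $\omega(0)=\omega(0^+)=0$. The constraints satisfy the error bound $\mathrm{EB}(\omega)$ if for every $R$ there is $c$ such that
$$\operatorname{dist}(x,\Omega)\le c\,\omega(\nu(x))\qquad\text{whenever }\|x\|\le R.$$
It suffices to check this where $\nu(x)$ is small.

A family $\mathcal M$ of moduli is *dominated* if there is a modulus $\bar\omega$ such that $\omega(u)=O(\bar\omega(u))$ as $u\to0$, for each $\omega\in\mathcal M$. Every countable family $\{\omega_m\}$ is dominated, by $\sum_m2^{-m}\min\{1,\omega_m\}$. Apply this to
$$\omega_m(u):=u+\sup\{\operatorname{dist}(x,\Omega)\mid \|x-y\|\le m,\ \nu(x)\le u\},$$
with $y\in\Omega$ fixed. It follows that every system of constraints satisfies $\mathrm{EB}(\omega)$ for some $\omega$. What will matter is whether $\omega$ is known in advance.

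We call a modulus *slow* if $\omega(u)\ge1/\log(1/u)$ for all small $u>0$. The family of all slow moduli is not dominated. Indeed, if $\omega$ is slow, then $\omega+\sqrt{\bar\omega}$ is slow and is not $O(\bar\omega)$.

## 3 A constraint that resists a given method

Let $\mathcal C$ be the class of nonnegative convex $C^\infty$ functions on $\mathbb R^n$ whose derivatives of each positive order are bounded. In this section $n\ge3$, and we write $x=(s,\tau,t,w)$ with $w\in\mathbb R^{n-3}$.

Fix an interval $J=[0,b]$ or $J=[0,\infty)$. Fix affine functions $r_0,r_1$ on $\mathbb R$ such that
$$0\le r_0\le2r_1\quad\text{and}\quad0\le r_1\le2r_0\qquad\text{on }J.\tag{2}$$
For $a\in\{0,1\}$, $\eta>0$ and $|\lambda|\le1$, define
$$\begin{aligned}
K(a,\eta,\lambda)&:=\{x\mid s\in J,\ 0\le\tau\le\min\{1,\eta r_a(s)\},\ t=\lambda\tau,\ w=0\},\\
K_*&:=\{x\mid s\in J,\ \tau=t=0,\ w=0\}.
\end{aligned}$$
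The first set is a flat fin attached to $K_*$. We call $\tau\le\eta r_a(s)$ its *roof*. The plan is to keep the slope $\lambda$ hidden, so that queries miss the fin. The roof can then be lowered at any time without contradicting an earlier answer.

Let $\theta(u):=0$ for $u\le0$, and $\theta(u):=\int_0^u\exp(-v^{-1/2})\,dv$ for $u>0$. Then $\theta$ is convex and $C^\infty$, its derivatives of positive order are bounded, and $0\le\theta'\le1$. Moreover $\theta(u)\ge(u/2)\exp(-\sqrt{2/u})$ for $u>0$. Hence, for fixed $c,h>0$,
$$c\,\theta\big(h/\log(1/u)\big)>u\qquad\text{for all small }u>0.\tag{3}$$

Let
$$B:=\{x\mid s\in J,\ 0\le\tau\le1,\ |t|\le\tau,\ w=0\}.$$
Describe $B$ by the obvious affine inequalities $\ell(x)\le0$, and let $g^0$ be the sum of the corresponding functions $\theta\circ\ell$. Let $\mathcal G$ be the set of $g\in\mathcal C$ with $g\ge g^0$ that vanish, with all their derivatives, on $K_*$. It contains $g^0$.

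A *cut* is an affine function of one of the forms
$$\tau-\eta r_a(s)\quad(0<\eta\le1),\qquad \pm(t-\lambda\tau)-\alpha\tau\quad(\alpha>0,\ |\lambda|+\alpha\le1).$$
Cuts are nonpositive on $K_*$ and have uniformly bounded gradients. Since $\theta$ grows linearly, $|\tau|$, $|t|$ and $\operatorname{dist}(s,J)$ are all $O(1+g^0)$. Also $r_a\ge0$ on $J$. So there is $C>0$ with
$$\ell\le C(1+g^0)\quad\text{on }\mathbb R^n,\quad\text{for every cut }\ell.\tag{4}$$

**Lemma 3.1.** *Let $g\in\mathcal G$, $0<\delta\le1$ and $k\ge0$. There is $\xi\in(0,\delta)$ such that, for any three cuts $\ell_1,\ell_2,\ell_3$, some $g'\in\mathcal G$ satisfies:*

1. *$g\le g'\le\max\{g,\delta\}$;*
2. *the derivatives of $g'-g$ of orders $0,\dots,k$ are bounded by $2^{-k}$;*
3. *$\{g'=0\}=\{g=0\}\cap\{\ell_1,\ell_2,\ell_3\le0\}$;*
4. *if $0<u\le\xi$ and $g'(x)\le u$, then $\ell_j(x)\le1/\log(1/u)$ for $j=1,2,3$.*

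*Proof.* Let $h:=\delta/(C(1+\delta))$ and $0<c\le1/3$, and put
$$g':=g+c\sum_{j=1}^3\theta(h\ell_j-g).$$
The function $(y,y_1,y_2,y_3)\mapsto y+c\sum_j\theta(y_j-y)$ is convex, and it is nondecreasing in $y$. Hence $g'$ is convex and $g'\ge c\,\theta(h\ell_j)$.

By (4), $h\ell_j\le\delta(1+g)/(1+\delta)\le\max\{g,\delta\}$. Since $\theta(u)\le u_+$, we get
$$0\le\theta(h\ell_j-g)\le\max\{g,\delta\}-g\le\delta,$$
which gives item 1.

The derivatives of $\theta(h\ell_j-g)$ of each order are bounded uniformly over all cuts. They vanish on $K_*$, where $h\ell_j-g\le0$. So $g'\in\mathcal G$, and item 2 holds for a small $c$ that does not depend on the cuts.

Item 3 is immediate. Item 4 follows from $g'\ge c\,\theta(h\ell_j)$ and (3). $\square$

**Theorem 3.2.** *Let $U_0,U_1\subset\mathbb R^n$ be Borel sets, let $0<\eta_0\le1$, and let $\mathcal M$ be a family of slow moduli that is not dominated. For every method there is $g\in\mathcal C$, satisfying $\mathrm{EB}(\omega)$ for some $\omega\in\mathcal M$, such that one of the following holds for $\Omega=\{g\le0\}$.*

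- **(A)** *$\Omega=K(a,\eta,\lambda)$ for some $a\in\{0,1\}$, $0<\eta\le\eta_0$ and $|\lambda|\le1$. With probability at least $1/4$, $x^k\notin U_a$ for all large $k$.*
- **(B)** *$\Omega=K_*$. With probability at least $1/4$, the iterates visit both $U_0$ and $U_1$ infinitely often.*

*Proof.* We build a countable tree in which every infinite branch gives (A) or (B). We then select a branch that also gives the error bound.

*Step 1: states.* A state $\sigma$ of depth $k$ carries:

- a function $g_\sigma\in\mathcal G$ and a number $\delta_\sigma\in(0,1]$;
- a nondegenerate compact interval $I_\sigma\subset[-1,1]$;
- a roof $(a_\sigma,\eta_\sigma)$ and an index $j_\sigma\le k$, the step after which this roof was installed;
- an event $E_\sigma$ with $\mathbb P(E_\sigma)>9/10$.

Call $g\in\mathcal G$ *compatible* with $\sigma$ if $\max\{g,\delta_\sigma\}=\max\{g_\sigma,\delta_\sigma\}$. We maintain two properties.

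- (i) $\{g_\sigma=0\}=\{x\in B\mid \tau\le\eta_\sigma r_{a_\sigma}(s),\ t\in\tau I_\sigma\}$.
- (ii) On $E_\sigma$, the first $k$ queries, answers and iterates are the same for all $g$ compatible with $\sigma$.

The root has depth $0$, function $g^0$, $\delta=1$, $I=[-1,1]$, $a=1$, $\eta=\eta_0$, $j=0$, and the sure event. For the root, the roof inequality is omitted from (i).

Call the root *ripe*. Call any other state of depth $k$ ripe if
$$\mathbb P\big(E_\sigma\cap\{x^m\notin U_{a_\sigma}\text{ for all }j_\sigma<m\le k\}\big)<1/4.\tag{5}$$

*Step 2: children.* Let $\sigma$ have depth $k$. Let $\xi_\sigma$ be given by Lemma 3.1 for $(g_\sigma,\delta_\sigma,k)$. Run the method on $g_\sigma$, and let $(z,\delta)$, with $z=(s,\tau,t,w)$, be its query number $k+1$.

The events $\{\tau>0,\ t=\lambda\tau\}$ are disjoint for distinct $\lambda$. So we can fix $\lambda$ in the interior of $I_\sigma$ for which this event is null. For every sufficiently small $\alpha$ of the form $2^{-m}$, the event
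$$E':=E_\sigma\setminus\{\tau>0,\ |t-\lambda\tau|\le\alpha\tau\}$$
then has probability greater than $9/10$, and
$$\alpha\le\min\{2^{-k},\eta_\sigma/2\},\qquad[\lambda-\alpha,\lambda+\alpha]\subset I_\sigma.$$
Call these values of $\alpha$ *admissible*. Each defines a child $\sigma'=\sigma^\alpha$ with $I_{\sigma'}:=[\lambda-\alpha,\lambda+\alpha]$.

If $\sigma$ is ripe, set $(a_{\sigma'},\eta_{\sigma'},j_{\sigma'}):=(1-a_\sigma,\alpha,k)$. By (2), the new roof lies below the old one. If $\sigma$ is not ripe, keep these three data unchanged.

Let $g_{\sigma'}$ be given by Lemma 3.1 for the three cuts
$$\pm(t-\lambda\tau)-\alpha\tau,\qquad\tau-\eta_{\sigma'}r_{a_{\sigma'}}(s).$$
Then (i) holds for $\sigma'$. On $E'$, either $z\in K_*$ or $g_{\sigma'}(z)>0$. Choose $\delta_{\sigma'}\in(0,\xi_\sigma/2]$ so small that
$$E_{\sigma'}:=E'\cap\{\delta\ge\delta_{\sigma'}\}\cap\{z\in K_*\text{ or }g_{\sigma'}(z)>\delta_{\sigma'}\}$$
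still has probability greater than $9/10$.

To check (ii), let $g$ be compatible with $\sigma'$. By item 1 of the lemma it is compatible with $\sigma$, so on $E_{\sigma'}$ its query number $k+1$ is $(z,\delta)$. On this event $\max\{g,\delta\}=\max\{g_{\sigma'},\delta\}$. If $z\in K_*$, both $g$ and $g_{\sigma'}$ vanish at $z$ with all derivatives. Otherwise they coincide near $z$. So the answer, and hence $x^{k+1}$, does not depend on $g$.

*Step 3: branches.* Along an infinite branch, the functions $g_\sigma$ increase and converge with all derivatives to some $g\in\mathcal G$. This $g$ is compatible with every state of the branch. Its zero set $\Omega$ is the intersection of the sets in (i). The intervals $I_\sigma$ shrink to a point $\lambda_\infty$, and the numbers $\xi_\sigma$ decrease to $0$.

Suppose that finitely many states of the branch are ripe. Then $(a_\sigma,\eta_\sigma,j_\sigma)$ is eventually a constant $(a,\eta,j)$, and $\Omega=K(a,\eta,\lambda_\infty)$. Since (5) fails at all large depths $k$, property (ii) gives, for the run on $g$,
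$$\mathbb P(x^m\notin U_a\text{ for all }j<m\le k)\ge1/4.$$
Letting $k\to\infty$ gives (A).

Suppose that infinitely many states are ripe. Then $\eta_\sigma\to0$, so $\Omega=K_*$. The ripe states divide the steps into consecutive blocks, on which $a$ alternates. By (5) and (ii), in each block the iterates visit the corresponding set $U_a$ with probability greater than $9/10-1/4=0.65$. In two consecutive blocks they therefore visit both sets with probability greater than $0.3$. The upper limit of these events has probability at least $0.3$, which gives (B).

*Step 4: choice of the branch.* For each state $\sigma$, fix a ripe state $\sigma^*$ among $\sigma$ and its descendants. If there is none, let $\sigma^*:=\sigma$. For admissible $\alpha$, put
$$\Xi_\sigma(\alpha):=\xi_{(\sigma^\alpha)^*}>0.$$
We claim that some $\omega\in\mathcal M$ has the following property:
$$\text{for every state }\sigma\text{ there is an admissible }\alpha\text{ with }\ \omega(\Xi_\sigma(\alpha))\ge\alpha.\tag{6}$$
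Suppose not. Then each $\omega\in\mathcal M$ has a state $\sigma$ with $\omega(\Xi_\sigma(\alpha))<\alpha$ for all admissible $\alpha$. Hence, for small $u>0$,
$$\omega(u)\le\omega_\sigma(u):=u+\min\big\{1,\ \inf\{\alpha\text{ admissible}\mid\Xi_\sigma(\alpha)\ge u\}\big\}.$$
Each $\omega_\sigma$ is a modulus, and there are countably many states. So $\mathcal M$ is dominated, a contradiction.

Fix $\omega$ satisfying (6). Starting from the root $\sigma_0$, define $\sigma_{m+1}:=(\sigma_m^{\alpha_m})^*$, where $\alpha_m$ is given by (6). These states lie on one infinite branch, and
$$\alpha_m\le\omega(\xi_{\sigma_{m+1}}).$$
Let $g$ be the limit function of this branch.

*Step 5: the error bound.* Let $x$ range over a bounded set, with $u:=g(x)>0$ small. Choose $m$ with $\xi_{\sigma_{m+1}}<u\le\xi_{\sigma_m}$. Then $\alpha_m\le\omega(u)$. By item 4 of Lemma 3.1, the three cuts made on leaving $\sigma_m$ have values at most $1/\log(1/u)\le\omega(u)$ at $x$. The slope used in them is within $\alpha_m$ of $\lambda_\infty$. Therefore
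$$|t-\lambda_\infty\tau|=O(\omega(u)).$$

If all the $\sigma_m$ are ripe, we are in case (B). The third cut is then $\tau-\alpha_mr_a(s)$ for some $a$, so $\tau\le O(\omega(u))$.

If some $\sigma_m$ is not ripe, it has no ripe descendant, and we are in case (A). For small $u$ the third cut is then the final roof, so $\tau-\eta r_a(s)\le\omega(u)$.

Finally, $g\ge g^0$ and (3) show that each inequality defining $B$ is violated by at most $\omega(u)$. Thus every inequality defining the polyhedron $\Omega$ is violated by $O(\omega(u))$. By Hoffman's theorem [12], the distance to a nonempty polyhedron is at most a constant times the largest violation. So $\operatorname{dist}(x,\Omega)=O(\omega(u))$. $\square$

For a deterministic method, "with probability at least $1/4$" means "certainly". When no error bound is mentioned below, we apply the theorem with the family of all slow moduli.

## 4 Convergence for continuous variational inequality problems

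In this section $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone. Fix a dense sequence $z^1,z^2,\dots$ in $\mathbb R^n$. After $k$ first-order queries one knows the polyhedron
$$\Omega_k:=\{y\mid g_i(z^j)+\langle\nabla g_i(z^j),y-z^j\rangle\le0\ \text{ for all } i\le p,\ j\le k\}\supset\Omega.$$
The usual outer approximation argument gives (G2) and (G3) when $\Omega$ is compact.

**Lemma 4.1.** *If $\Omega$ is compact, then $\Omega_k$ is compact for large $k$ and tends to $\Omega$ in the Hausdorff distance $d_H$. Any sequence $x^k\in S(F,\Omega_k)$ is bounded, and its cluster points lie in $S(F,\Omega)$.*

*Proof.* By density, $\bigcap_k\Omega_k=\Omega$. If all the $\Omega_k$ were unbounded, they would have a common unit recession direction, and $\Omega$ would be unbounded. Nested compact sets converge to their intersection. For the last assertion, pass to the limit in $\langle F(x^k),y-x^k\rangle\ge0$ with $y\in\Omega$. $\square$

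A *critical segment* of $F$ is a nondegenerate segment along which $F$ is orthogonal to the segment and not identically zero. For $F=\nabla f$, this is a segment on which $f$ is constant at a value above its infimum.

**Theorem 4.2.** *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone.*

1. *If $F$ has no critical segment, one first-order method converges to a point of $S(F,\Omega)$ whenever $\Omega$ is nonempty and compact.*
2. *Suppose that $n\ge3$ and $F$ has a critical segment. For every method there is $g\in\mathcal C$, with $\Omega$ nonempty and compact, such that with probability at least $1/4$ the iterates do not converge to a point of $S(F,\Omega)$. Given an undominated family $\mathcal M$ of slow moduli, $g$ can be chosen to satisfy $\mathrm{EB}(\omega)$ for some $\omega\in\mathcal M$.*

*Proof.* 1. The set $Z:=F^{-1}(0)$ is closed and convex. Wait until $\Omega_k$ is compact. If $\Omega_k\cap Z\ne\emptyset$, announce its point of least norm. Otherwise announce any point of $S(F,\Omega_k)$.

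If $\Omega\cap Z\neq\emptyset$, the iterates converge to its point of least norm, which is a solution.

If $\Omega\cap Z=\emptyset$, then $\Omega_k\cap Z=\emptyset$ for large $k$, and Lemma 4.1 applies. The set $S(F,\Omega)$ is convex, and $F$ is orthogonal to any segment contained in it. Such a segment would be critical. So the solution is unique, and the iterates converge to it.

2. Take as origin a relative interior point of the critical segment at which $F\ne0$. Choose orthonormal coordinates $(s,\tau,t,w)$, with unit vectors $e_s,e_\tau,e_t$, so that the segment lies on the $s$-axis and $F(0)=-Me_\tau$ with $M>0$. Choose $b>0$ so that the segment contains $[-2b,2b]e_s$ and
$$\|F(x)-F(0)\|\le M/10\qquad\text{for }\|x\|\le2b.$$
Apply Theorem 3.2 with
$$J=[0,b],\quad r_0(s)=2b-s,\quad r_1(s)=b+s,\quad\eta_0=\min\{1/2,\,1/(2b)\},$$
$$U_0=\{s<b/3\},\qquad U_1=\{s>2b/3\}.$$
In case (B), with probability at least $1/4$ the iterates do not converge. In case (A), it suffices to show that every solution $x$ lies in the open set $U_a$.

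Put $d:=e_\tau+\lambda e_t$, so that $x=se_s+\tau d$, $\|d\|\le\sqrt2$ and $\|x\|\le2b$. Then
$$\langle F(x),d\rangle\le-M+\sqrt2M/10<-0.8M.$$
So $x$ lies on the roof, that is, $\tau=\eta r_a(s)\le2b\eta$.

Apply monotonicity to $x$ and each of the points $(s\pm b)e_s$, where $F$ is orthogonal to $e_s$. This gives
$$b\,|\langle F(x),e_s\rangle|\le\tau\sqrt2\,M/5,\qquad\text{hence}\qquad|\langle F(x),e_s\rangle|<0.6\,\eta M.$$
The upward direction along the roof is $-e_s+\eta d$ if $a=0$, and $e_s+\eta d$ if $a=1$. Its inner product with $F(x)$ is less than $-0.2\,\eta M$. Therefore $x$ is the top of the roof. This means $s=0$ if $a=0$, and $s=b$ if $a=1$. In both cases $x\in U_a$. $\square$

**Corollary 4.3.** *Let $n\ge3$ and let $f$ be a nonzero linear function. For every method there is $g\in\mathcal C$, with $\{g\le0\}$ nonempty and compact, such that with probability at least $1/4$ the iterates do not converge to a minimizer of $f$ on $\{g\le0\}$.*

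*Proof.* Every nondegenerate segment orthogonal to $\nabla f$ is critical. $\square$

**Remark 4.4.** By Theorem 2.1, the AGP points of these problems are their solutions. The same is true of the approximate KKT points of [1], because $g\ge0$ gives $\langle\nabla g(x),y-x\rangle\le0$ for all $x$ and all $y\in\Omega$. So no method can guarantee convergence of its whole sequence to a point of either kind.

Moreover, $\Omega=\arg\min g$ and $\nabla g$ is Lipschitz. The corollary therefore applies also to smooth simple bilevel optimization.

The restriction $n\ge3$ is sharp.

**Proposition 4.5.** *If $n\le2$, then for every continuous monotone $F$ one first-order method converges to a point of $S(F,\Omega)$ whenever $\Omega$ is nonempty and compact.*

*Proof.* For $n=1$ there is no critical segment. Let $n=2$. Wait until $\Omega_k$ is compact, and fix a closed disc $D$ containing it in its interior.

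For nonempty compact convex $A\subset D$, let $y_\epsilon(A)$ be the unique point of $S(F+\epsilon I,A)$. It tends to the least-norm point of $S(F,A)$ as $\epsilon\to0$ [8, Section 12.2]. Adding the two defining inequalities gives
$$\epsilon\|y_\epsilon(A)-y_\epsilon(A')\|^2\le2\max_{x\in D}\|F(x)+\epsilon x\|\;d_H(A,A').$$
Hence, if $0<d_k\to0$ and $d_H(A_k,A)=O(d_k)$, then $y_{\sqrt{d_k}}(A_k)$ converges to a point of $S(F,A)$.

The method uses two rules.

- Suppose the feasible points among $z^1,\dots,z^k$ are not collinear. Let $d_k$ be $1/k$ plus the Hausdorff distance from their convex hull to $\Omega_k$. Announce $y_{\sqrt{d_k}}(\Omega_k)$.
- Otherwise, let $L_k$ be a line through a diameter of $\Omega_k$, and let $d_k:=1/k+\max_{y\in\Omega_k}\operatorname{dist}(y,L_k)$. Announce the projection of $y_{\sqrt{d_k}}(L_k\cap D)$ onto $\Omega_k$.

If $\Omega$ has interior points, the first rule eventually applies, and $d_H(\Omega_k,\Omega)\le d_k\to0$. If $\Omega$ is a point, convergence follows from Lemma 4.1.

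It remains to treat a nondegenerate segment $\Omega$ on a line $L$. Then the second rule always applies and $d_k\to0$. Both endpoints of $\Omega$ are within $d_k$ of $L_k$, so $d_H(L_k\cap D,L\cap D)=O(d_k)$. The iterates thus converge to $\Pi_\Omega(\bar y)$ for some $\bar y\in S(F,L\cap D)$. This point is in $S(F,\Omega)$, because the component of $F$ along $L$ is nondecreasing on $L$. $\square$

Without compactness, (G2) fails, and the optimal value cannot be found either.

**Theorem 4.6.** *Let $n\ge3$ and $f(x)=-\tau$. For every method there is $g\in\mathcal C$ such that $f$ attains its minimum $f^*$ on $\{g\le0\}$, with solution set $S$, and the following holds. With probability at least $1/4$, for infinitely many $k$,*
$$|f(x^k)-f^*|\ge1/2\qquad\text{and}\qquad\operatorname{dist}(x^k,S)\ge1/2.$$

*Proof.* Apply Theorem 3.2 with $J=[0,\infty)$, $r_0(s)=r_1(s)=s$, $\eta_0=1$ and $U_0=U_1=\{\tau>1/2\}$.

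In case (A), the solutions are the feasible points with $\tau=1$, and they exist. On the event in (A), the iterates eventually have $\tau\le1/2$.

In case (B), every feasible point is a solution and has $\tau=0$. On the event in (B), the iterates have $\tau>1/2$ infinitely often. $\square$

Guarantee (G3) survives, thanks to the necessity of AGP.

**Proposition 4.7.** *For every continuous monotone $F$, one first-order method satisfies (G3) whenever $S(F,\Omega)\ne\emptyset$.*

*Proof.* Run through all quadruples $(l,\mu,R,j)$ of positive integers with $R\le j$. Announce $z^l$ if nothing has yet been announced for the pair $(R,j)$ and
$$\|z^l\|<R,\qquad\nu(z^l)<1/j,\qquad\|F(z^l)+\mu q(z^l)\|<1/j.$$
Otherwise repeat the previous iterate, starting from $0$.

Let $x^*$ be a solution and $R>\|x^*\|$. By Theorem 2.1 and density, a point is announced for every pair $(R,j)$ with $j\ge R$. So there is a cluster point.

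Each $j$ is used at most $j$ times, so $j\to\infty$ along the announcements. By (1), an announced point $x$ satisfies $\langle F(x),y-x\rangle\ge-\|y-x\|/j$ for all $y\in\Omega$. Hence every cluster point is feasible and is a solution. $\square$

## 5 Convergence for the (set valued) monotone case

For set valued operators, sufficiency of AGP in Theorem 2.1 requires bounded vectors $v^k$. One might hope that a better condition would restore Proposition 4.7. The next theorem excludes this.

With $x=(s,\tau,t,w)$ as before, define
$$T_0(x):=\begin{cases}\{(s,\,-1-s^2/\tau,\,0,\,0)\}&\text{if }\tau>0,\\ \{(0,-\beta,0,0)\mid\beta\ge1\}&\text{if }s=\tau=0,\\ \emptyset&\text{otherwise.}\end{cases}$$

**Theorem 5.1.** *Let $n\ge3$. The operator $T_0$ is maximal monotone. For every method there is $g\in\mathcal C$ such that $\Omega$ is compact, $S(T_0,\Omega)$ is a single point, and (G3) fails with probability at least $1/4$.*

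*Proof.* For $\tau,\tau'>0$,
$$\langle T_0(x)-T_0(x'),x-x'\rangle=\big(s\sqrt{\tau'/\tau}-s'\sqrt{\tau/\tau'}\big)^2\ge0.$$
If $\tau>0$ and $s'=\tau'=0$, the corresponding product is $\tau(\beta-1)\ge0$. If $s=\tau=s'=\tau'=0$, it is zero. So $T_0$ is monotone.

By Minty's theorem, maximality follows if $I+T_0$ is onto. Only the first two coordinates matter. Given $(y_1,y_2)$ with $y_1\ne0$, take $s=y_1/2$ and solve $\tau-1-s^2/\tau=y_2$ for $\tau>0$. If $y_1=0$, take $s=0$ and $\tau=(y_2+1)_+$.

Apply Theorem 3.2 with $J=[0,1]$, $r_0(s)=r_1(s)=s$, $\eta_0=1$, and
$$U_0=U_1=U:=\{x\mid s>1/2,\ \|x\|<2\}.$$

In case (A), $\Omega$ is the triangle with vertices $0$, $e_s$ and $\hat x:=(1,\eta,\lambda\eta,0)$. We have $\langle T_0(\hat x),-\hat x\rangle=\eta$ and $\langle T_0(\hat x),e_s-\hat x\rangle=1+\eta$, so $\hat x$ is a solution.

It is the only one. The origin is not a solution, since $\langle v,\hat x\rangle<0$ for all $v\in T_0(0)$. So any solution $x$ has $\tau>0$. The inequality $\langle T_0(x),e_\tau+\lambda e_t\rangle<0$ puts $x$ on the edge $[0,\hat x]$. Then $\langle T_0(x),x\rangle=-\tau<0$ forces $x=\hat x$. As $U$ is a neighborhood of $\hat x$, on the event in (A) the solution is not a cluster point.

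In case (B), $\Omega=[0,e_s]$ meets the domain of $T_0$ only at the origin, which is a solution. On the event in (B), the iterates have a cluster point with $s\ge1/2$, and it is not a solution. $\square$

All of these obstructions disappear when a modulus is known. Let
$$T_\epsilon:=\big(I-(I+\epsilon T)^{-1}\big)/\epsilon$$
be the Yosida approximation of $T$. We combine it with the penalty $q$ and a Tikhonov term. Regularizations of this kind for a sum of two operators go back to [14, 16]. The limit will belong to the extended solution set used in [7],
$$\mathcal S:=\{(x,v)\mid v\in T(x),\ -v\in N_\Omega(x)\},$$
where $N_\Omega$ is the normal cone operator. The set $\mathcal S$ is closed and convex, being the zero set of the maximal monotone operator $(x,v)\mapsto(N_\Omega(x)+v)\times(T^{-1}(v)-x)$.

Given a modulus $\omega$, choose positive sequences with
$$\epsilon_k\to0,\qquad u_k\to0,\qquad\omega(u_k)/\epsilon_k\to0,\qquad\mu_ku_k^2\to\infty.\tag{7}$$
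Let $x^k$ be any point such that
$$\|T_{\epsilon_k}(x^k)+\epsilon_kx^k+\mu_kq(x^k)\|\le\epsilon_k^2.\tag{8}$$
The map in (8) is continuous and strongly monotone, so it has a zero, and (8) holds near that zero. A suitable $x^k$ can therefore be found with finitely many first-order queries, for instance along a dense sequence.

**Theorem 5.2.** *Let $T$ be maximal monotone with $S(T,\Omega)\neq\emptyset$, and suppose that the constraints satisfy $\mathrm{EB}(\omega)$. Under (7) and (8), the pairs $(x^k,T_{\epsilon_k}(x^k))$ converge to the least-norm element $(x^*,v^*)$ of $\mathcal S$. In particular, $x^k\to x^*\in S(T,\Omega)$.*

*Proof.* Omit the index $k$. Put $v:=T_\epsilon(x)$ and $d:=v+\epsilon x+\mu q(x)$, and write $\zeta:=(x,v)$ and $\zeta^*:=(x^*,v^*)$.

Since $v\in T(x-\epsilon v)$, monotonicity gives $\langle v-v^*,x-x^*\rangle\ge\epsilon\langle v,v-v^*\rangle$. Substituting $v=d-\epsilon x-\mu q(x)$ on the left and using (1),
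$$\epsilon\langle\zeta,\zeta-\zeta^*\rangle+\mu\,\nu(x)^2\le\epsilon^2\|x-x^*\|-\langle v^*,x-x^*\rangle.\tag{9}$$

Let $R:=\max\{1,\|x-x^*\|\}$ and $x':=x^*+(x-x^*)/R$. Then $\|x'-x^*\|\le1$ and $\nu(x')\le\nu(x)/R$. Since $-v^*\in N_\Omega(x^*)$,
$$-\langle v^*,x-x^*\rangle\le R\,\|v^*\|\operatorname{dist}(x',\Omega).$$
We bound the right side in two cases.

- If $\nu(x')\le u$, it is at most $cR\|v^*\|\omega(u)$, with $c$ independent of $k$.
- If $\nu(x')>u$, it is at most $R\|v^*\|\le\|v^*\|\nu(x)^2/u^2$. By (7), this is at most $\mu\,\nu(x)^2/2$ for large $k$.

Dividing (9) by $\epsilon$ and using (7), we obtain in both cases
$$\langle\zeta,\zeta-\zeta^*\rangle+\frac{\mu}{2\epsilon}\,\nu(x)^2\le o(1)\,\big(1+\|\zeta-\zeta^*\|\big).$$
Hence the sequence $\zeta$ is bounded, $\nu(x)\to0$, and every cluster point $\bar\zeta=(\bar x,\bar v)$ satisfies $\|\bar\zeta\|\le\|\zeta^*\|$.

We have $\bar x\in\Omega$. Also $\bar v\in T(\bar x)$, because the graph of $T$ is closed. For $y\in\Omega$, inequality (1) gives
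$$\langle v,y-x\rangle\ge\langle d-\epsilon x,y-x\rangle\to0.$$
So $\bar\zeta\in\mathcal S$, and therefore $\bar\zeta=\zeta^*$. $\square$

**Remark 5.3.** Theorem 5.2 assumes neither multipliers, nor boundedness of any set, nor maximality of $T+N_\Omega$. Since every problem has some modulus, every solvable problem is solved by (8) when $\mu_k$ grows fast enough. By Corollary 4.3, no rate of growth is fast enough for all problems, and no adaptive rule can always find one.

**Corollary 5.4.** *With $\epsilon_k=1/k$ and $\mu_k=2^k$, the iterates (8) converge to a solution of every solvable maximal monotone problem whose convex constraints are real analytic or satisfy Slater's condition.*

*Proof.* The proof of Theorem 5.2 uses the error bound only on the unit ball around $x^*$. There it holds with $\omega(u)=u^\kappa$ for some $\kappa>0$. This follows from the Łojasiewicz inequality in the analytic case [13], and holds with $\kappa=1$ under Slater's condition [18]. Take $u_k=2^{-k/3}$ in (7). $\square$

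So one method serves all analytic convex constraints, while for $n\ge3$ none serves all $C^\infty$ ones. Among classes defined by slow moduli, the dividing line is exact.

**Theorem 5.5.** *Let $n\ge3$, let $f$ be a nonzero linear function, and let $\mathcal M$ be a family of slow moduli. Consider the constraints that satisfy $\mathrm{EB}(\omega)$ for some $\omega\in\mathcal M$. The following are equivalent.*

1. *The family $\mathcal M$ is dominated.*
2. *For one choice of the sequences $\epsilon_k,\mu_k$, the iterates (8) converge to a solution for all such constraints and every maximal monotone $T$ with $S(T,\Omega)\neq\emptyset$.*
3. *Some method converges to a minimizer of $f$ on $\{g\le0\}$, with probability greater than $3/4$, for every such constraint $g\in\mathcal C$ with $\{g\le0\}$ nonempty and compact.*

*Proof.* If $\bar\omega$ dominates $\mathcal M$, all these constraints satisfy $\mathrm{EB}(\bar\omega)$. So item 1 implies item 2, by Theorem 5.2. Item 3 follows from item 2 with $T=\nabla f$. If $\mathcal M$ is not dominated, part 2 of Theorem 4.2 shows that item 3 fails. $\square$
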